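# Combining Efficient Estimators of the Mean of a Binary Variable Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether one estimator of the mean of an outcome missing at random can be efficient wherever any member of a given library of estimators is efficient. The question arises for second-order estimators, which depend on a bandwidth and are meant to retain the efficiency of first-order estimators. We consider a binary outcome, with outcome regression and missingness score bounded away from zero and one.

For any countable library and any arbitrarily slow rate fixed in advance, we construct a selector that is efficient at every distribution where the mean truncated remainder of some member vanishes at that rate. Nothing is assumed about the other members. Hence one estimator is pointwise efficient on any countable union of models that each admit a uniformly efficient estimator.

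The rate condition cannot be removed. We give two first-order estimators such that no estimator has any rate of convergence on the union of the sets where they are efficient. We also give a first-order and a second-order estimator whose efficiency cannot be combined within a Hölder ball of order $d/4$, where $d$ is the covariate dimension.

Finally, suppose that the missingness score and the covariate density are Hölder of order $\alpha<d/2$. We find the minimax cost of not knowing which of $2^k$ estimators is nearly efficient, when inefficiency is summed over large sample sizes with weights $1/(n\log n)$ and randomized selection is allowed. As the tolerances vanish, this cost tends to $\frac k2\log\frac{2\alpha+d}{4\alpha}$.

## 1 Introduction

The efficient influence function for the mean of an outcome missing at random involves two nuisance functions, the outcome regression and the missingness score. With continuous covariates, no estimator is efficient at every distribution [14, 16]. Each method is efficient on its own set of distributions. First-order methods rely on a small product of nuisance errors [1, 19], and higher-order methods replace part of that requirement with smoothness [10, 15]. These sets need not be nested, and the analyst does not know which of them contains the truth.

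Díaz, Carone and van der Laan [5] proposed a second-order targeted minimum loss-based estimator (2-TMLE). Under regularity conditions, their theorem gives efficiency if either the first-order condition or a second-order condition holds. They call this a *safe haven*: the second-order correction should gain distributions without losing any. Their estimator needs a bandwidth that shrinks at a suitable speed, and they leave its data-driven choice as an open problem. A recent review finds that tuning remains a central difficulty for higher-order methods [20].

We ask how far a safe haven can be extended. Given arbitrary estimators $T^1,T^2,\ldots$, is there one estimator that is efficient wherever at least one of them is? Bandwidth selection is the special case in which the estimators differ only in their bandwidths. For a binary outcome with nuisance functions bounded away from zero and one, we obtain three answers.

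1. The answer is yes if efficiency is required to hold at a rate fixed in advance, however slow (Theorem 1). This guarantee is pointwise in the distribution.
2. Without such a rate the answer is no, even for two estimators. The union of their efficiency sets may admit no rate of convergence at all (Theorem 2). Efficiency on the union can also be impossible inside a Hölder ball (Theorem 3).
3. Uniformly over a Hölder model of the kind used in [5], with smoothness $\alpha<d/2$, selection has a positive and finite cumulative cost. We find its exact limiting value when the library size is a power of two (Theorem 4).

Earlier guarantees restrict the estimators being combined. Super learning [18] selects nuisance estimators by prediction error, so it preserves efficiency that is due to the product-rate condition. Multiply robust estimators [7] combine finitely many parametric working models. Selective machine learning [3] chooses among first-order estimators and has an oracle property for a pseudo-risk. Lepski-type methods [6, 12] adapt along a smoothness scale. Second-order estimators can dominate first-order ones for a class of functionals with monotone bias [11]. To our knowledge, no earlier result covers arbitrary estimators that are efficient for unrelated reasons, or shows that this can be impossible.

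Several of our tools are borrowed. Recovering an influence function from an asymptotically linear estimator is due to Klaassen [9], and Lemma 1 gives a quantitative version for this problem. We also use subsampling [13] and selection from an enumerated list of hypotheses, as in [4]. The counterexamples combine diagonal constructions in the spirit of [14] with the random-sign mixtures of [17]. The randomization in Theorem 4 adapts a rule for prediction with a perfect expert [8, Chapter 18].

Section 2 reviews first- and second-order estimation. Section 3 presents the selector, and Section 4 presents the two counterexamples. Section 5 gives the minimax cost of selection, and Section 6 concludes. Proofs are in the supplementary material at the end.

## 2 Review of First- and Second-Order Estimation Theory

Let $W\in[0,1]^d$ be a vector of covariates, and let $Y\in\{0,1\}$ be observed only when $A=1$. We observe $n$ independent copies of $O=(W,A,AY)\sim P$, with empirical distribution $P_n$. Define
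$$
g(w):=P(A=1\mid W=w),\qquad \bar Q(w):=E_P(Y\mid A=1,W=w),
$$
and let $q$ be the density of $W$ when it exists. The model $\mathcal M$ consists of all $P$ for which $g$ and $\bar Q$ take values in $[\delta,1-\delta]$ for some $\delta=\delta(P)>0$. We write $Pf=\int f\,dP$ and $\|f\|_P^2=Pf^2$.

The parameter is $\Psi(P):=E_P\bar Q(W)$. Its efficient influence function is $D^{(1)}(P)=\varphi_P-\Psi(P)$, where
$$
\varphi_P(O):=\frac{A}{g(W)}\{Y-\bar Q(W)\}+\bar Q(W).
$$
An estimator $T$ is a sequence of measurable functions $T_n$ of $n$ observations. We measure its remainder by
$$
\rho_n(T,P):=E_P\min\{1,\sqrt n\,|T_n-P_n\varphi_P|\}.\tag{1}
$$

- $T$ is *efficient at $P$* if $\rho_n(T,P)\to0$. This is the usual requirement $T_n-\Psi(P)=P_nD^{(1)}(P)+o_P(n^{-1/2})$.
- $T$ is *uniformly efficient on $\mathcal P$* if $\sup_{P\in\mathcal P}\rho_n(T,P)\to0$.
- A *remainder rate* is a sequence $\eta_n\to0$ with $n^{-1/2}\le\eta_n\le1$. We say that $T$ is *$\eta$-efficient at $P$* if $\rho_n(T,P)=O(\eta_n)$. The constant may depend on $P$.

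Let $\hat\varphi$ be obtained by substituting initial estimators $\hat g$ and $\hat Q$ into $\varphi_P$. The first-order estimator is $P_n\hat\varphi$, and its second-order remainder is
$$
R_2:=P\hat\varphi-\Psi(P)=P\{(1-g/\hat g)(\hat Q-\bar Q)\}.
$$
Suppose that $\hat g$ and $\hat Q$ take values in $[0,1]$, that $\hat g$ is bounded away from zero, and that their root mean squared errors are $e_g$ and $e_Q$. With cross-fitting, the usual bias and variance calculation gives
$$
\rho_n\le C(e_g+e_Q+\sqrt n\,e_ge_Q).\tag{2}
$$
Call $P\in\mathcal M$ *smooth* if $g$, $\bar Q$ and $q>0$ are infinitely differentiable on $[0,1]^d$. Standard regression estimators have errors $O(n^{-1/3})$ on Hölder balls of order $d$. By (2), one first-order estimator is therefore efficient at every smooth distribution.

Given also a density estimate $\hat q$ and a kernel $K_h$ with bandwidth $h$, a second-order estimator of the form introduced in [15] is
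$$
\hat\psi_h:=P_n\hat\varphi+\frac1{n(n-1)}\sum_{i\ne l}\frac{A_i\{Y_i-\hat Q(W_i)\}}{\hat g(W_i)\hat q(W_i)}K_h(W_i,W_l)\left\{1-\frac{A_l}{\hat g(W_l)}\right\}.\tag{3}
$$
The 2-TMLE of [5] is a substitution estimator built on the same expansion. In both cases the bandwidth must be small enough to control a smoothing bias and large enough to control the variability of the second-order term.

## 3 Selection among Arbitrary Estimators

Fix a library $T^1,T^2,\ldots$ and a remainder rate $\eta$. We would like to estimate $\rho_s(T^j,P)$ on subsamples of size $s\ll n$ and keep a member whose record is good. This requires a reference estimate of $\varphi_P$. The reference may converge slowly, but we must know a rate for it in order to decide which sizes $s$ can be checked.

No such rate is available throughout $\mathcal M$. We obtain one from the library itself. An efficient estimator reveals its influence function through its response to a change in one observation. The efficient influence function $D=D^{(1)}(P)$ in turn determines both nuisance functions:
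$$
D(w,1,1)-D(w,1,0)=\frac1{g(w)},\qquad D(w,0,0)-D(w,1,0)=\frac{\bar Q(w)}{g(w)}.\tag{4}
$$
The nuisance functions implied by different members can then be compared on held-out data.

### 3.1 A Corresponding Selector

Take three disjoint parts of the sample, each of size $\lfloor n/3\rfloor$. Put $m:=\lceil n^{1/8}\rceil$ and $e:=\eta_m$. For the finitely many $n$ at which the steps below cannot be carried out, report $T_n^1$.

**Step 1. Recover influence functions.** For $j\le m$, let $X^j(o_1,\ldots,o_{2m})$ be
$$
\sqrt m\,\{T^j_m(o_1,\ldots,o_m)-T^j_m(o_{m+1},\ldots,o_{2m})\}
$$
truncated to $[-e^{-1/4},e^{-1/4}]$. Cut the first part into blocks of $2m$ observations. Let $\hat D^j(o)$ be the average over blocks of
$$
m^{-1/2}\sum_{i=1}^mX^j(O_1,\ldots,O_{i-1},o,O_{i+1},\ldots,O_{2m}).
$$

**Step 2. Compute a reference.** Let $\hat H^j(w)$ be $\hat D^j(w,1,1)-\hat D^j(w,1,0)$ truncated to $[1,m]$. Let $\hat Q^j(w)$ be $\{\hat D^j(w,0,0)-\hat D^j(w,1,0)\}/\hat H^j(w)$ truncated to $[0,1]$. Among these $m$ pairs, let $(\tilde H,\tilde Q)$ minimize the average over the second part of
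$$
A\{Y-Q(W)\}^2+AH(W)^2-2H(W).
$$
The last two terms are the Riesz loss for $1/g$ [2]. Set
$$
\tilde\varphi(O):=A\tilde H(W)\{Y-\tilde Q(W)\}+\tilde Q(W).
$$

**Step 3. Check each member on subsamples.** Put $s_n:=\lfloor e^{-1/8}\rfloor$. For $j,s\le s_n$, cut the third part into blocks of size $s$. Let $\hat\rho_{j,s}$ be the average over blocks of $\min\{1,\sqrt s\,|T^j_s-P_s\tilde\varphi|\}$, where $P_s$ is the empirical distribution of the block.

**Step 4. Select and report.** Let $\hat\jmath$ be the smallest minimizer over $j\le s_n$ of
$$
j+\max_{s\le s_n}\hat\rho_{j,s}/\eta_s.
$$
Report $\hat\psi_n:=T_n^{\hat\jmath}$, computed on the whole sample.

**Lemma 1.** *Carry out Steps 1 and 2 with any $e\in[m^{-1/2},1]$. Suppose that $P\in\mathcal M$ and that $\rho_m(T^j,P)\le ce$ for some $j\le m$. Then*
$$
\|\tilde\varphi-\varphi_P\|_P\le Ce^{1/4}
$$
*with probability at least $1-Cn^{-1/2}$, where $C$ depends only on $c$ and $\delta(P)$.*

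**Theorem 1.** *For every countable library and every remainder rate $\eta$, the estimator $\hat\psi$ is $\eta$-efficient at every $P\in\mathcal M$ at which some member of the library is $\eta$-efficient.*

The key argument is that the criterion in Step 4 stays bounded for an $\eta$-efficient member and diverges for every other member. The penalty $j$ confines the choice to finitely many members, so all of the unsuitable ones are eventually excluded. No smoothness is used, and the other members may be inconsistent.

**Corollary 1.** *Let $\mathcal P_1,\mathcal P_2,\ldots\subset\mathcal M$ each admit a uniformly efficient estimator. Then one estimator is efficient at every $P\in\bigcup_j\mathcal P_j$. More precisely, a subset of $\mathcal M$ is such a union if and only if there are a remainder rate $\eta$ and an estimator that is $\eta$-efficient at each of its points.*

For the setting of [5], let the library contain their two first-order TMLEs, together with the 2-TMLE for a kernel of each order and each bandwidth $n^{-\gamma}$ with rational $\gamma>0$. Take, for instance, $\eta_n\asymp1/\log n$. The selected estimator is a substitution estimator, and it is efficient whenever any of these choices is $\eta$-efficient. Subject to that rate condition, this solves the bandwidth problem without knowledge of the smoothness or of the accuracy of the initial estimators.

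**Comparison with selection by cross-validation.** The estimator $P_n\tilde\varphi$, based on Step 2 alone, need not be efficient. A library member may owe its efficiency to undersmoothing, to a higher-order correction, or to cancellation in $R_2$, and prediction error measures none of these. Step 2 supplies only the slow, known rate that Step 3 needs.

## 4 Estimators That Cannot Be Combined

Since $\eta$ may decrease arbitrarily slowly, one might expect that it can be dropped from Theorem 1. The next two results show that it cannot, whatever method of combination is used.

### 4.1 Two First-Order Estimators

**Theorem 2.** *There are a set $\mathcal P\subset\mathcal M$ and a first-order estimator with the following properties.*

*(a) At every $P\in\mathcal P$ this estimator is efficient, and $R_2=0$ with probability tending to one.*

*(b) Let $T$ be any estimator that is consistent at every smooth distribution, and let $0<r_n\to0$. Then for some $P\in\mathcal P$,*
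$$
\limsup_{n\to\infty}P\{|T_n-\Psi(P)|>r_n\}=1.
$$

Another first-order estimator is efficient at every smooth distribution. We thus have two estimators such that no estimator converges at any prescribed rate on the union of their efficiency sets.

On the set $\mathcal P$ that we construct, the complete-case mean is uniformly $\sqrt n$-consistent. By (2), the smooth distributions are a countable union of sets with uniformly $\sqrt n$-consistent estimators. Hence Corollary 1 becomes false if "efficient" is replaced throughout by "$\sqrt n$-consistent". It is the information in (4) that makes combination possible.

### 4.2 A First-Order and a Second-Order Estimator

The distributions in Theorem 2 obey no common smoothness bound. A safe haven can also fail under such a bound.

**Theorem 3.** *There is a set $\mathcal F=\mathcal F_0\cup\mathcal F_1\subset\mathcal M$ on which $g$, $\bar Q$ and $q$ lie in a fixed Hölder ball of order $d/4$, with every member of $\mathcal F_0$ smooth. For suitable initial estimators and a projection kernel in (3), the following hold.*

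*(a) One data-driven bandwidth $\hat h$ makes $\hat\psi_{\hat h}$ efficient at every $P\in\mathcal F_1$.*

*(b) For each $P\in\mathcal F$, some deterministic bandwidth sequence makes $\hat\psi_{h_n}$ efficient at $P$.*

*(c) Every estimator that is efficient at all $P\in\mathcal F_0$ fails to be $\sqrt n$-consistent at some $P\in\mathcal F_1$.*

By (a) and (c), no estimator retains the efficiency of both this second-order estimator and a standard first-order estimator. By (b) and (c), no bandwidth selector for it matches an oracle that may choose among all bandwidth sequences.

The mechanism in (c) is related to the cost of adaptation for quadratic functionals [6]. Here the failure occurs at one fixed distribution, at which a specified data-driven estimator is efficient.

Theorems 2 and 3 do not contradict the theorem of [5]. That theorem compares estimators built from the same initial estimators, under bounded variation conditions.

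## 5 The Minimax Cost of Selection

Theorem 1 does not say how long the selector takes to settle. We now give a uniform answer in a model where, as in [5], only $g$ and $q$ are assumed smooth.

Fix $0<\alpha<d/2$ and $L\ge2$. Let $\mathcal H$ contain all $P$ with $g,\bar Q\in[1/4,3/4]$, with $q\in[1/2,2]$, and with $g$ and $q$ in the Hölder ball of order $\alpha$ and radius $L$. Put
$$
\theta:=\frac{2\alpha+d}{4\alpha}>1.
$$
For a library $\mathbf T=(T^1,\ldots,T^J)$, the distributions at which some member is nearly efficient from sample size $n_*$ onward form the set
$$
\mathcal H(\mathbf T,e,n_*):=\Big\{P\in\mathcal H:\ \min_{j\le J}\ \sup_{n\ge n_*}\rho_n(T^j,P)\le e\Big\}.
$$
For a tolerance $\varepsilon$ and a starting size $n_0\geq2$, define the cumulative cost
$$
\mathcal C(T,P):=\sum_{n\ge n_0}\frac{\{\rho_n(T,P)-\varepsilon\}_+}{n\log n}.
$$
The weights have infinite sum, so persistent inefficiency above the tolerance has infinite cost. They give each interval $[N,N^\theta]$ the same limiting mass $\log\theta$.

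**Theorem 4.** *Let $J\ge2$ and $0<\varepsilon<1/4$.*

*(a) There is $e>0$ such that, for every $n_*$ and all sufficiently large $n_0$, every library of size $J$ has a randomized selector $\hat\psi$ with*
$$
\sup_{P\in\mathcal H(\mathbf T,e,n_*)}\mathcal C(\hat\psi,P)\le\left(\tfrac12+\varepsilon\right)\log_2J\,\log\theta .
$$
*Neither $e$ nor the threshold for $n_0$ depends on the library.*

*(b) For every $e>0$, $n_*$ and $n_0$, there is a library of size $J$ for which every estimator $T$, randomized or not, satisfies*
$$
\sup_{P\in\mathcal H(\mathbf T,e,n_*)}\mathcal C(T,P)\ge\left(\tfrac12-2\varepsilon\right)\lfloor\log_2J\rfloor\,\log\theta .
$$

When $J$ is a power of two, the bounds agree as $\varepsilon\to0$. The factor $\frac12\log_2J$ is the optimal expected number of mistakes in prediction with $J$ experts, one of whom is always right [8]. The factor $\log\theta$ is a delay: a bias of order $N^{-1/2}$ may be undetectable in $\mathcal H$ until the sample size is of order $N^\theta$. The cost vanishes as $\alpha$ increases to $d/2$ and diverges as $\alpha$ decreases to zero.

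## 6 Discussion

A safe haven can be extended to any countable collection of estimators, provided that their efficiency comes with a remainder rate fixed in advance. Without that condition it can fail for two estimators. In the Hölder model of Section 5, selection has a cumulative cost that is logarithmic in the size of the library.

Our selectors establish what is possible in principle. The subsample sizes in Section 3 grow very slowly, and we make no claim about performance in moderate samples. We have not analyzed the two particular bandwidth selectors suggested in [5]. Lemma 1 uses a binary outcome and two-sided bounds on both nuisance functions, so Theorem 1 does not cover continuous outcomes. Steps 3 and 4 use nothing about the problem beyond the conclusion of that lemma.

## Supplementary Material: Proofs

### S1 Proof of Lemma 1

Fix $j$ as in the lemma and omit it from the notation. Write $D=D^{(1)}(P)$ and $M=e^{-1/4}\ge1$, and let $[x]$ denote truncation to $[-M,M]$. Put
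$$
V:=m^{-1/2}\sum_{i=1}^m\{D(O_i)-D(O_{m+i})\}.
$$
Then $X=[V+Z-Z']$, where $Z$ and $Z'$ are copies of $\sqrt m(T_m-P_m\varphi_P)$. Hence $R:=X-V$ satisfies
$$
|R|\le2M\min(1,|Z|)+2M\min(1,|Z'|)+V^2/M.
$$
We have $E\min(1,|Z|)^2\le ce$. Also $EV^4\le C$, because $D$ is bounded and centered. It follows that $(ER^2)^{1/2}\le Ce^{1/4}$.

Exchanging the two halves of a block changes the sign of $R$, so $ER=0$. Let $r_i(o):=E(R\mid O_i=o)$. The variables $r_i(O_i)$ are projections of $R$ onto mutually orthogonal subspaces, and so $\sum_i\|r_i\|_P^2\le ER^2$. Since $E\hat D-D=m^{-1/2}\sum_{i\le m}r_i$, the Cauchy–Schwarz inequality gives
$$
\|E\hat D-D\|_P\le Ce^{1/4}.
$$

Each block contributes a function bounded by $\sqrt mM$, and the number of blocks is of order $n/m$. Thus $E\|\hat D-E\hat D\|_P^2\le Cm^2M^2/n$. By Markov's inequality, $\|\hat D-E\hat D\|_P\le e^{1/4}$ except with probability at most
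$$
\frac{Cm^2}{ne}\le\frac{Cm^{5/2}}n\le Cn^{-1/2}.
$$

Each of the three values of $(A,AY)$ has conditional probability at least $\delta^2$ given $W$. The two differences in (4) are therefore estimated with $L^2(P)$ error at most $Ce^{1/4}$. By enlarging $C$ we may assume $m\ge1/\delta$, so that truncation does not increase any error. Let $\hat b$ be the estimate of the second difference. Since $\hat H\ge1$,
$$
|\hat Q-\bar Q|\le|\hat b-\bar Q\hat H|\le|\hat b-\bar Q/g|+|\hat H-1/g|.
$$
Consequently $\|\hat H-1/g\|_P+\|\hat Q-\bar Q\|_P\le Ce^{1/4}$.

The loss in Step 2 is bounded by $Cm^2$, and its excess risk is
$$
P\big[g\{(Q-\bar Q)^2+(H-1/g)^2\}\big].
$$
Condition on the first part of the sample. By Hoeffding's inequality, with probability at least $1-1/n$ all $m$ empirical risks differ from their means by at most
$$
Cm^2\sqrt{\log n/n}\le Cm^{-1/4}\le Ce^{1/2}.
$$
The selected pair then has excess risk at most $Ce^{1/2}$. The lemma follows from
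$$
\tilde\varphi-\varphi_P=A(\tilde H-1/g)(Y-\tilde Q)+(1-A/g)(\tilde Q-\bar Q).\qquad\blacksquare
$$

### S2 Proofs of Theorem 1 and Corollary 1

Let $c_j:=\sup_s\rho_s(T^j,P)/\eta_s$, and let $c_{j,n}$ be the corresponding maximum over $s\le s_n$. Since $s_n\to\infty$, we have $c_{j,n}\to c_j$. Suppose that $c_{j_0}<\infty$. For large $n$, Lemma 1 applies with $c=c_{j_0}$.

Given the first two parts of the sample, the mean of $\hat\rho_{j,s}$ is within $\sqrt s\,\|\tilde\varphi-\varphi_P\|_P$ of $\rho_s(T^j,P)$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ every $\hat\rho_{j,s}$ is within $C\sqrt{s\log n/n}$ of that mean. Because $1/\eta_s\le\sqrt s$, with probability at least $1-Cn^{-1/2}$ we have
$$
\max_{j,s\le s_n}\frac{|\hat\rho_{j,s}-\rho_s(T^j,P)|}{\eta_s}\le Cs_n\big(e^{1/4}+\sqrt{\log n/n}\big)\le Ce^{1/8}.
$$
The right side is at most one for large $n$. On this event, Step 4 gives
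$$
\hat\jmath+c_{\hat\jmath,n}\le b:=j_0+c_{j_0}+2.
$$
Let $S:=\{j:j+c_j\le b\}$, a finite set. Each of the finitely many $j\le b$ outside $S$ has $j+c_{j,n}>b$ for large $n$. Hence $\hat\jmath\in S$ on the event above, and
$$
\rho_n(\hat\psi,P)\le\sum_{j\in S}\rho_n(T^j,P)+Cn^{-1/2}\le(b^2+C)\eta_n.
$$
This proves Theorem 1.

For the corollary, let $T^j$ be uniformly efficient on $\mathcal P_j$, and put
$$
\eta_n:=\max\Big\{n^{-1/2},\ \sum_j2^{-j}\sup_{P\in\mathcal P_j}\rho_n(T^j,P)\Big\}.
$$
By dominated convergence this is a remainder rate. Each $T^j$ is $\eta$-efficient on $\mathcal P_j$, so Theorem 1 applies. Conversely, the set where an estimator $T$ is $\eta$-efficient is the union over integers $c$ of the sets $\{P:\rho_n(T,P)\le c\eta_n\text{ for all }n\}$. The estimator $T$ is uniformly efficient on each of them. $\blacksquare$

### S3 A Family of Distributions

Let $u,v:[0,1]^d\to[-1/2,1/2]$ have integral zero. Define $P_{u,v}$ by the densities
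$$
\frac{1+u(w)}2,\qquad\frac{1-v(w)}4,\qquad\frac{1+v(w)}4
$$
at $(w,0,0)$, $(w,1,0)$ and $(w,1,1)$, respectively. Then $q=1+u/2$, $g=1/(2+u)$ and $\bar Q=(1+v)/2$. In particular $gq=1/2$ and $P_{u,v}\in\mathcal M$.

For any $u',v'$ bounded by $1/2$, let $\varphi_{u',v'}$ be the function $\varphi$ with $g=1/(2+u')$ and $\bar Q=(1+v')/2$. Direct calculation gives
$$
\Psi(P_{u,v})=\frac12+\frac14\int uv,\qquad P_{u,v}\varphi_{u',v'}=\Psi(P_{u,v})-\frac14\int(u-u')(v-v'),\tag{5}
$$
$$
|\varphi_{u,v}-\varphi_{u',v'}|\le|u-u'|+|v-v'|.\tag{6}
$$

Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $\int\chi=0$ and $|\chi|\le1/2$, and put $\kappa:=\frac14\int\chi^2$. The cubes $B_i:=[2^{-i},2^{1-i})^d$, $i\ge1$, are disjoint.

For a power of two $\ell\ge2^i$, divide $B_i$ into cubes $I$ of side $1/\ell$, and let $\chi_I$ be $\chi$ rescaled to $I$ with the same height. A *pattern on $B_i$ of frequency $\ell$* is a function
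$$
f=\sum_I\xi_I\chi_I,\qquad\xi_I\in\{-1,1\}.
$$
Every pattern on $B_i$ satisfies $\frac14\int f^2=\kappa2^{-id}$.

For any $\beta>0$, the functions $\ell^{-\beta}\chi_I$ have uniformly bounded Hölder norms of order $\beta$. The same holds for signed sums of such functions with disjoint supports, because an increment between two points involves at most two of them.

**Lemma 2.** *Suppose that $u$ and $v$ vanish on $B_i$, and let $|a|,|b|\le1$. Let $\bar P_{a,b}$ be the average of $P^n_{u+af,\,v+bf}$ over all patterns $f$ on $B_i$ of frequency $\ell$. Then*

*(a) $\displaystyle\int(d\bar P_{a,b}/dP^n_{u,v})^2\,dP^n_{u,v}\le\exp\{n^2(a^2+b^2)^2\ell^{-d}\}$;*

*(b) the total variation distance between $\bar P_{a,b}$ and $\bar P_{-a,b}$ is at most $C|a|\,n\,\ell^{-d/2}$.*

*Proof.* (a) For two patterns with signs $\xi$ and $\xi'$, the single-observation likelihood ratios have inner product $1+t\sum_I\xi_I\xi_I'$, where $t=2\kappa(a^2+b^2)\ell^{-d}$. There are at most $\ell^d$ cubes. The integral is therefore at most
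$$
E\exp\Big(nt\sum_I\xi_I\xi_I'\Big)\le\exp(n^2t^2\ell^d/2).
$$
Since $\kappa\le1/16$, the claim follows.

(b) Each cube $I$ has probability $\ell^{-d}$ under every distribution involved. Condition on which observations fall in each cube and on the observations outside $B_i$. This information has the same law under both mixtures and is independent of the signs. Given it, the cubes are independent.

Suppose that cube $I$ contains $N_I$ observations. Its two conditional laws coincide if $N_I\le1$. Otherwise their squared Hellinger distance is at most $CN_Ia^2$, by convexity and subadditivity. The squared Hellinger distance between the mixtures is thus at most
$$
Ca^2\sum_IE\{N_I(N_I-1)\}\le Ca^2n^2\ell^{-d}.
$$
This gives the bound on total variation. $\blacksquare$

### S4 Proof of Theorem 2

Let $\mathcal P$ consist of all $P_{u,v}$ with
$$
u=\sum_{i\ge1}f_i,\qquad v=\sum_{i\ge1}b_if_i.
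$$
Here $f_i$ is a pattern on $B_i$, the frequencies satisfy $\ell_1<\ell_2<\cdots$, and $b_i=2^{-d}$ for odd $i$ and $b_i=-1$ for even $i$.

By (5), the $i$th term contributes $\Delta_i:=\kappa b_i2^{-id}$ to $\Psi$. For odd $i$ we have $\Delta_{i+1}=-\Delta_i$, so $\Psi=1/2$ on $\mathcal P$. Let $P^{(i)}$ be the distribution that retains only the first $i$ terms. It is smooth, and it converges to $P$ in total variation. For odd $i$, $\Psi(P^{(i)})=1/2+\Delta_i$.

*Part (a).* For a pattern $f$ on $B_i$, define
$$
\gamma(f):=\int f^2-\sup_{f'\ne f}\int ff',
$$
where $f'$ ranges over patterns on $B_i$. All these patterns have the same norm, and there are finitely many of each frequency. Moreover $\int ff'\to0$, uniformly in the signs, as the frequency of $f'$ grows. Hence $\gamma(f)>0$.

Accept $f$ if
$$
2P_n\{(1-2A)f(W)\}>\int f^2-\gamma(f)/2.
$$
The left side has mean $\int f_if$ and variance at most $1/n$. Test the finitely many patterns of frequency at most $\lambda_n$. If the deterministic sequence $\lambda_n\to\infty$ grows slowly enough, Chebyshev's inequality shows that all decisions are correct with probability tending to one, uniformly on $\mathcal P$.

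Let $\hat\imath\geq0$ be the largest even number such that exactly one pattern is accepted on each of $B_1,\ldots,B_{\hat\imath}$. Form $\hat u$ and $\hat v$ from these $\hat\imath$ patterns, and use the first-order estimator $P_n\varphi_{\hat u,\hat v}$.

With probability tending to one, $\varphi_{\hat u,\hat v}=\varphi_{P^{(i_n)}}$ for a deterministic sequence of even numbers $i_n\to\infty$. By (5),
$$
P(\varphi_{P^{(i_n)}}-\varphi_P)=-\sum_{i>i_n}\Delta_i=0.
$$
By (6), $\|\varphi_{P^{(i_n)}}-\varphi_P\|_P\to0$. This proves (a).

*Part (b).* We choose the patterns one at a time. For odd $k$ we also choose an event $E_k$ that depends on finitely many observations. After stage $i$ we require
$$
\sum_{k\le i}2^kP^{(i)}(E_k^c)<1,\tag{7}
$$
where the sum runs over the events defined so far.

Suppose that stage $i-1$ is complete. Consider the sum over the existing events under $P^{(i)}$, averaged over the signs of $f_i$. By Lemma 2(a), as $\ell_i\to\infty$ this average converges to the sum under $P^{(i-1)}$. Some frequency and some signs therefore preserve the strict inequality.

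If $i$ is odd, now put $E_i:=\{T_{n_i}>1/2+\Delta_i/2\}$. Since $T$ is consistent at $P^{(i)}$, we can take $n_i\ge i$ so large that (7) holds and $r_{n_i}<\Delta_i/2$.

Let $P\in\mathcal P$ be the resulting limit. Letting $i\to\infty$ in (7) gives $P(E_k^c)\le2^{-k}$ for every odd $k$. On $E_k$ we have $T_{n_k}-\Psi(P)>r_{n_k}$. $\blacksquare$

### S5 Proof of Theorem 3

Consider the distributions $P_{u,u}$ with
$$
u=\sum_i\ell_i^{-d/4}f_i,
$$
where $f_i$ is a pattern on $B_i$ of frequency $\ell_i$ and $\ell_1<\ell_2<\cdots$. Let $\mathcal F_0$ contain those for which the sum stops after finitely many terms, possibly none. Let $\mathcal F_1$ contain those for which it is infinite. The Hölder bound follows from Section S3. The $i$th term contributes $\Delta_i:=\kappa2^{-id}\ell_i^{-d/2}$ to $\Psi$.

*The estimator.* Use the first $\lfloor\sqrt n\rfloor$ observations for training, and evaluate (3) on the others. Omitting the training observations changes $P_n\varphi_P$ by $o_P(n^{-1/2})$.

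Let $\lambda$ be the largest power of two not exceeding $\log n$. On each dyadic cube $I$ of side $1/\lambda$, let $\hat u$ and $\hat v$ be the training averages of
$$
2\lambda^d(1-2A)1_I(W)\quad\text{and}\quad2\lambda^dA(2Y-1)1_I(W),
$$
truncated to $[-1/2,1/2]$. By Chebyshev's inequality and a union bound, with probability tending to one both are within $n^{-1/8}$ of the average of $u$ on every such cube. In particular they are uniformly consistent for $u$.

Put $\hat g=1/(2+\hat u)$, $\hat q=1+\hat u/2$ and $\hat Q=(1+\hat v)/2$. For dyadic $h$, let $K_h$ be the kernel of the Lebesgue projection $\Pi_h$ onto functions that are polynomials of degree at most $d$ on each dyadic cube of side $h$. Then $\iint K_h^2\le Ch^{-d}$.

*Bias and variance.* Condition on the training sample, and suppose that $h\le1/\lambda$. The second term of (3) has mean
$$
\frac14\int\Pi_h(u-\hat u)\,\Pi_h(u-\hat v).
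$$
Since $\Pi_h$ fixes $\hat u$ and $\hat v$, equation (5) shows that the conditional bias of $\hat\psi_h$ is $-\frac14\int(u-\Pi_hu)^2$. By (6) and the Hoeffding decomposition, the conditional variance of $\hat\psi_h$ minus the evaluation-sample mean of $\varphi_P$ is at most
$$
\frac Cn\left\{\int(u-\hat u)^2+\int(u-\hat v)^2+\frac1{nh^d}\right\}.\tag{8}
$$

Approximate $u$ on $B_i$ by Taylor polynomials when $h\ell_i\le1$, and by zero elsewhere. In the first case $B_i$ is a union of cubes of side $h$. We obtain
$$
\int(u-\Pi_hu)^2\le C\sum_i2^{-id}\ell_i^{-d/2}\min(1,h\ell_i)^{2d}.
$$
Let $k_n$ be the number of terms with $\ell_i<\lambda$. Splitting the sum at $k_n$ gives
$$
\sqrt n\int(u-\Pi_hu)^2\le C\sqrt{nh^d}\,\big\{(h\lambda)^{3d/2}+2^{-k_n}\big\}.\tag{9}
$$
For $P\in\mathcal F_0$ and large $n$, the term $2^{-k_n}$ can be omitted.

*Parts (a) and (b).* Let $\hat k$ be the largest $i$ with $2^i\le\lambda$ and $\sup_{B_i}|\hat u|>n^{-1/8}$, and put $\hat k=1$ if there is none. Let $\hat h$ be the largest dyadic number with $n\hat h^d\le\hat k$. It depends only on the training sample.

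Suppose that $P\in\mathcal F_1$. Uniform consistency of $\hat u$ gives $\hat k\to\infty$ in probability. If $2^i\le\lambda\le\ell_i$, then $u$ averages to zero on every histogram cube in $B_i$. Hence $\hat k\le k_n$ with probability tending to one. It follows that (8) is $o_P(1/n)$. Since $\hat k\le\log_2\lambda$ for large $n$ and $\hat k^{1/2}2^{-\hat k}\to0$ in probability, (9) is $o_P(1)$. This proves (a).

For (b), take $nh_n^d\asymp k_n$ when $P\in\mathcal F_1$, and $nh_n^d\asymp\log n$ when $P\in\mathcal F_0$.

*Part (c).* Let $T$ be efficient on $\mathcal F_0$, and let $P^{(i)}$ retain the first $i$ terms. We again maintain (7), now with one event at every stage. For a proposed frequency $\ell_i$, put
$$
n_i:=\lceil(3i/\Delta_i)^2\rceil,\qquad E_i:=\big\{\sqrt{n_i}\,|T_{n_i}-P_{n_i}\varphi_{P^{(i-1)}}|\le1\big\}.
$$
Efficiency at $P^{(i-1)}$ gives $P^{(i-1)}(E_i^c)\to0$ as $\ell_i\to\infty$.

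For fixed $i$ we have $n_i\asymp\ell_i^d$. The bound in Lemma 2(a), with $a=b=\ell_i^{-d/4}$, therefore stays bounded. By the Cauchy–Schwarz inequality, the average of $P^{(i)}(E_i^c)$ over signs tends to zero. The probabilities of the earlier events converge to their values under $P^{(i-1)}$. Thus some frequency and some signs satisfy (7).

The limit $P\in\mathcal F_1$ has $P(E_i)\ge1-2^{-i}$. By (5),
$$
P\varphi_{P^{(i-1)}}=\Psi(P)-\sum_{k\ge i}\Delta_k\le\Psi(P)-3i/\sqrt{n_i}.
$$
The functions $\varphi_{P^{(i-1)}}$ are uniformly bounded. Chebyshev's inequality now gives $\sqrt{n_i}\{T_{n_i}-\Psi(P)\}\le-i$ with probability tending to one. $\blacksquare$

### S6 Proof of Theorem 4(a)

*A reference estimator.* We first construct $\tilde\psi$ with
$$
\sup_{P\in\mathcal H}E_P|\tilde\psi-\Psi(P)|\le Cn^{-1/(2\theta)}.\tag{10}
$$
This is a second-order construction of the kind in [15], included for completeness.

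Put $p:=gq$. From half of the sample, compute piecewise polynomial projection estimators $\hat p$ and $\hat q$, truncated to $[1/8,2]$. With the usual bandwidth, their mean integrated squared errors are $O(n^{-2\alpha/(2\alpha+d)})=O(n^{-1/(2\theta)})$. Put $\hat H=\hat q/\hat p$. With $K_h$ as in Section S5, let $\tilde\psi$ be the U-statistic on the other half with kernel
$$
A_1Y_1\left[\hat H(W_1)+\frac{K_h(W_1,W_2)\{1-A_2\hat H(W_1)\}}{\hat p(W_1)}\right].
$$
Its conditional mean is $\int p\bar Q\{\hat H+(\Pi_hq-\hat H\Pi_hp)/\hat p\}$. Its conditional bias is therefore
$$
\int p\bar Q\,(1/g-\hat H)(p/\hat p-1)+O(h^\alpha).
$$
Its conditional variance is $O(n^{-1}+n^{-2}h^{-d})$. The Cauchy–Schwarz inequality and the choice $h\asymp n^{-2/(2\alpha+d)}$ give (10).

*Checking the library.* Put $t:=\varepsilon/(11J)$, and redefine $s_n:=\lfloor(n/C_0)^{1/\theta}\rfloor$ for a constant $C_0\ge1$. Carry out Steps 1 and 2 on the $J$ members with a constant $e\le t^2$. In Step 3, for $j\le J$ and $s\le s_n$, replace $P_s\tilde\varphi$ by
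$$
P_s\tilde\varphi-P'\tilde\varphi+\tilde\psi,
$$
where $P'$ is the empirical distribution of the third part.

Replacing $P'\tilde\varphi-\tilde\psi$ by $P\tilde\varphi-\Psi(P)$ changes $\hat\rho_{j,s}$ by at most
$$
\sqrt{s_n}\,\big\{|(P'-P)\tilde\varphi|+|\tilde\psi-\Psi(P)|\big\}.
$$
After this replacement, the quantity compared with $T^j_s$ is $P_s\varphi_P+(P_s-P)(\tilde\varphi-\varphi_P)$. The conditional mean of the block average is then within $\|\tilde\varphi-\varphi_P\|_P$ of $\rho_s(T^j,P)$. By Hoeffding's inequality, all the block averages are within $O_P(\sqrt{s_n\log n/n})$ of their conditional means. This tends to zero because $\theta>1$.

Choose $e$ small using Lemma 1, and choose $C_0$ large using (10) and Markov's inequality. Then, for all $n$ beyond a threshold that does not depend on the library and all $P\in\mathcal H(\mathbf T,e,n_*)$,
$$
P\Big\{\max_{j\le J,\,s\le s_n}|\hat\rho_{j,s}-\rho_s(T^j,P)|\le t^3\Big\}\ge1-t.\tag{11}
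$$

*The selector.* Let $\zeta$ equal one on $[0,t^2]$, equal zero on $[2t^2,\infty)$, and be linear in between. Define
$$
w_j(n):=\zeta\Big(\max_{n_*\le s\le s_n}\rho_s(T^j,P)\Big),\qquad S(n):=\sum_{j\le J}w_j(n).
$$
Each weight is nonincreasing in $n$, and $1\le S(n)\le J$. Define $\hat w_j$ in the same way from $\hat\rho_{j,s}$. On the event in (11), $|\hat w_j-w_j(n)|\le t$.

Link two members if $\sqrt n\,|T_n^j-T_n^{j'}|\le2t$, and call the connected components *groups*. Let
$$
\pi(x):=\big(1+\tfrac12\log_2x\big)_+,\qquad\pi(0):=0.
$$
Choose a group at random, giving probability at least $\pi(x)$ to a group that holds a fraction $x$ of the total estimated weight. Report its first member. If all estimated weights vanish, report $T_n^1$.

Such a choice is possible. Only groups with $x>1/4$ have $\pi(x)>0$, and there are $k\le3$ of them. By concavity, their values of $\pi$ sum to at most $k(1-\frac12\log_2k)\le1$. Note also that $\pi$ is nondecreasing and 3-Lipschitz.

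*The loss at one sample size.* Let
$$
G:=\{j:\rho_n(T^j,P)<2t^2\},\qquad x:=\sum_{j\in G}w_j(n)\big/S(n).
$$
For $n\geq n_*$ we have $x>0$. By Markov's inequality, with probability at least $1-2Jt$ every $j\in G$ satisfies $\sqrt n\,|T_n^j-P_n\varphi_P|\le t$. In that case $G$ lies within one group, and every member of that group is within $2Jt/\sqrt n$ of $P_n\varphi_P$.

On the event in (11), this group holds a fraction at least $x-2Jt$ of the estimated weight. It is then selected with probability at least $\pi(x)-6Jt$. Therefore
$$
\rho_n(\hat\psi,P)\le1-\pi(x)+t+10Jt\le\tfrac12\log_2(1/x)+\varepsilon.
$$

Put $n^+:=\lceil C_0n^\theta\rceil$, so that $s_{n^+}\ge n$. Every member outside $G$ has weight zero at $n^+$. Hence $S(n^+)\le xS(n)$, and
$$
\{\rho_n(\hat\psi,P)-\varepsilon\}_+\le\frac12\sum_{k=n}^{n^+-1}d_k,\qquad d_k:=\log_2\frac{S(k)}{S(k+1)}\ge0.
$$

*Summation.* We have $\sum_{k\ge n_0}d_k\le\log_2J$. For a given $k$, the sample sizes $n\ge n_0$ with $n\le k<n^+$ lie in an interval $[N,N^+]$ with $N\ge n_0$. As $N\to\infty$,
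$$
\sum_{n=N}^{N^+}\frac1{n\log n}\to\log\theta.
$$
Exchanging the order of summation proves (a) for all sufficiently large $n_0$. $\blacksquare$

### S7 Proof of Theorem 4(b)

Put $k:=\lfloor\log_2J\rfloor$. For $\omega\in\{-1,1\}^k$ and patterns $f_i$ on $B_i$ of frequencies $\ell_i$, let $P=P_{u,v}$ with
$$
u=b\sum_{i\le k}\omega_i\ell_i^{-\alpha}f_i,\qquad v=b\sum_{i\le k}f_i.
$$
Take $0<b\le\min(e,1)$ so small that $P\in\mathcal H$ for all frequencies and signs. By (5),
$$
\Psi(P)=\frac12+\sum_i\omega_i\Delta_i,\qquad\Delta_i:=\kappa b^22^{-id}\ell_i^{-\alpha}.
$$

The library consists of the $2^k$ estimators
$$
T^\omega_n:=P_n\varphi_{0,0}+\sum_i\omega_i\Delta_i,
$$
with repetitions if $J>2^k$. For the true $\omega$, equation (5) gives $T^\omega_n-P_n\varphi_P=(P_n-P)(\varphi_{0,0}-\varphi_P)$. By (6),
$$
nE_P(T^\omega_n-P_n\varphi_P)^2\le b^2\quad\text{for all }n.\tag{12}
$$
Thus every such $P$ belongs to $\mathcal H(\mathbf T,e,n_*)$.

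Give $\omega$ and all the signs independent uniform distributions. Define
$$
\mathcal N_i:=\big\{n:\ \ell_i^{2\alpha}\log\ell_i\le n\le\ell_i^{\alpha+d/2}/\log\ell_i\big\}.
$$
Let $n\in\mathcal N_i$. The $o(1)$ terms below refer to $\ell_i\to\infty$. They are uniform in $n$, in $T$, and in the other frequencies.

Condition on all signs and all coordinates of $\omega$ other than those of the $i$th term. Two values of $\omega$ remain, and the corresponding estimators differ by $2\Delta_i$. Guess $\omega_i$ according to which of them is closer to $T_n$. By Lemma 2(b), the two laws of the data are at total variation distance $O(1/\log\ell_i)$. The guess is therefore wrong with probability at least $1/2-o(1)$.

When the guess is wrong, $\sqrt n\,|T_n-T_n^\omega|\ge\sqrt n\,\Delta_i$, which tends to infinity. Together with (12) and Chebyshev's inequality, this shows that the prior mean of $\rho_n(T,P)$ is at least $1/2-o(1)$. Also,
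$$
\sum_{n\in\mathcal N_i}\frac1{n\log n}\to\log\frac{\alpha+d/2}{2\alpha}=\log\theta.
$$

Choose the frequencies so that the sets $\mathcal N_i$ are disjoint, lie above $n_0$, and have sufficiently small error terms. The prior mean of $\mathcal C(T,P)$ is then at least $(\frac12-2\varepsilon)k\log\theta$ for every $T$. The supremum over $P$ is at least this mean. $\blacksquare$

## References

[1] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21:C1–C68, 2018.

[2] V. Chernozhukov, W. K. Newey, V. Quintas-Martínez and V. Syrgkanis. Automatic debiased machine learning via Riesz regression. arXiv:2104.14737, 2021.

[3] Y. Cui and E. J. Tchetgen Tchetgen. Selective machine learning of doubly robust functionals. *Biometrika*, 111:517–535, 2024.

[4] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *The Annals of Statistics*, 22:106–117, 1994.

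[5] I. Díaz, M. Carone and M. J. van der Laan. Second-order inference for the mean of a variable missing at random. arXiv:1511.08369, 2015.

[6] S. Efromovich and M. Low. On optimal adaptive estimation of a quadratic functional. *The Annals of Statistics*, 24:1106–1125, 1996.

[7] P. Han and L. Wang. Estimation with missing data: beyond double robustness. *Biometrika*, 100:417–430, 2013.

[8] A. R. Karlin and Y. Peres. *Game Theory, Alive*. American Mathematical Society, 2017.

[9] C. A. J. Klaassen. Consistent estimation of the influence function of locally asymptotically linear estimators. *The Annals of Statistics*, 15:1548–1562, 1987.

[10] L. Liu, R. Mukherjee, W. K. Newey and J. M. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577, 2017.

[11] L. Liu, R. Mukherjee and J. M. Robins. On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391, 2026.

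[12] L. Liu, R. Mukherjee, J. M. Robins and E. Tchetgen Tchetgen. Adaptive estimation of nonparametric functionals. *Journal of Machine Learning Research*, 22(99):1–66, 2021.

[13] D. N. Politis and J. P. Romano. Large sample confidence regions based on subsamples under minimal assumptions. *The Annals of Statistics*, 22:2031–2050, 1994.

[14] Y. Ritov and P. J. Bickel. Achieving information bounds in non and semiparametric models. *The Annals of Statistics*, 18:925–938, 1990.

[15] J. Robins, L. Li, E. Tchetgen and A. W. van der Vaart. Quadratic semiparametric von Mises calculus. *Metrika*, 69:227–247, 2009.

[16] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319, 1997.

[17] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321, 2009.

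[18] M. J. van der Laan, E. C. Polley and A. E. Hubbard. Super learner. *Statistical Applications in Genetics and Molecular Biology*, 6, Article 25, 2007.

[19] M. J. van der Laan and D. Rubin. Targeted maximum likelihood learning. *The International Journal of Biostatistics*, 2(1), 2006.

[20] Z. Wang and M. J. van der Laan. Higher-order efficient estimators: a review and simulation-based benchmark study. arXiv:2606.01674, 2026.
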